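# Undecidability of Lemma Sharing in Condensed Detachment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that no algorithm decides whether two given subgoals are solved by one and the same condensed detachment proof. This holds for Łukasiewicz's single axiom, and for every finite set of classical tautologies from which intuitionistic implicational logic is derivable. The subgoals contain variables and one Skolem constant, and each of them alone is easy to solve. The result affects shortest proofs in calculi whose axioms are all tautologies and finitely many further formulas, with substitution, detachment and necessitation as rules. There the minimal tree size of a proof is always computable, but the minimal DAG size need not be. After one redundant axiom is added to the usual calculus for the modal logic K, derivability in 100 lines is undecidable. For a suitable calculus without the distribution axiom, no algorithm approximates the minimal DAG size within a subexponential function.

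## 1 Introduction

Much of the power of Automated Theorem Proving (ATP) comes from proving a statement once and using it several times, in different instances. In terms of proof structure, such a lemma turns a tree into a directed acyclic graph (DAG). Provers that work forward from the axioms obtain this sharing for free. A prover that works backward from the goal has to notice that several of its open subgoals can be served by a single lemma, which it does not yet know.

Condensed detachment (CD) is a simple setting in which this situation arises. Wernhard and Bibel [26] represent CD proofs as binary trees, called D-terms. They compare the *tree size* of a D-term with its *compacted size*, the number of inner nodes of its minimal DAG. One of their guiding questions is whether the lemmas that shorten a proof can be recognized from their formulas or from their context in the proof structure [26, Sect. 2.3].

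We study two precise forms of this question. Can one tell from two subgoals whether some lemma serves both? Can one tell from a goal how much its proof gains from lemmas? The first problem turns out to be undecidable already in classical implicational logic. The second can be settled by enumeration if there are finitely many axioms. It can become undecidable if all tautologies count as axioms, as is customary in modal logic.

Our results are the following.

1. For Łukasiewicz's axiom, and for any finite set of tautologies that yields intuitionistic implicational logic, it is undecidable whether one D-term solves two given subgoals (Theorem 12). With a separate proof for each subgoal, the problem for Łukasiewicz's axiom is decidable (Proposition 2).

2. Given a proof of the syllogism law from Łukasiewicz's axiom, it is undecidable whether two specified subproofs can both be replaced by the same D-term (Theorem 13).

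3. In calculi with all tautologies, finitely many further axioms, substitution, detachment and necessitation, the minimal tree size is computable (Theorem 15). Yet every finitely axiomatizable normal modal logic has a calculus of this kind in which derivability in 100 lines is undecidable. For K, it is the usual calculus with one redundant axiom added (Theorem 16).

4. In a fixed, non-normal calculus of this kind, it is undecidable whether lemmas shorten the proof of a goal exponentially or by at most a factor of four (Theorem 17). No algorithm approximates its minimal compacted size within a subexponential function, whereas an exponential approximation is computable (Corollary 18).

Section 2 illustrates the underlying effect and reviews earlier work. Section 3 provides the formal basis, and Sect. 4 constructs two subgoals whose common lemmas encode accepting computations. This construction is applied to Łukasiewicz's problem in Sect. 5 and to shortest proofs in Sect. 6. Section 7 concludes.

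## 2 Relating Lemma Sharing to Earlier Decision Problems

### 2.1 A Short Illustration

Let $\mathsf a$ be a Skolem constant and let $\iota$ stand for $\mathsf a\to\mathsf a$. Consider the subgoals
$$\mathsf a\to(x\to\mathsf a)\qquad\text{and}\qquad \iota\to(\mathsf a\to\mathsf a).$$
The first is an instance of $p\to(q\to p)$, whatever is substituted for $x$. The second is an instance of $p\to(q\to q)$.

Now substitute a ground term $u$ for $x$. The least general formula that subsumes both subgoals has the shape $\xi_1\to(\xi_2\to\xi_3)$. Its variables stand for the pairs $(\mathsf a,\iota)$, $(u,\mathsf a)$ and $(\mathsf a,\mathsf a)$, and equal pairs receive the same variable. This formula is a tautology only if $u=\mathsf a$.

Thus the demand for a common proof enforces a syntactic equation that neither subgoal enforces alone. We will extend this effect from single terms to lists of unbounded length.

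### 2.2 Lemmas in Structure-Generating Proof Search

Reusing a subproof with fresh variables is the basis of Eder's connection structure calculus [6] and of Wernhard's enumeration of proof DAGs [24]. Lemmas selected by learning or by DAG compression considerably improve first-order provers [22, 25]. Bibel [1] proposes a factorization that merges subgoals which become identical under the substitution of the proof. For classical logic, the existence of a proof for subgoals merged in this way is decidable by unification and Proposition 2. Our undecidability result depends on using *different* instances of the lemma.

### 2.3 Proof Skeletons and Numbers of Lines

The *$k$-provability problem* asks whether a formula has a derivation with at most $k$ lines. Parikh [19] and Farmer [7] solved it for certain first-order systems by unification. Orevkov [18] and Krajíček and Pudlák [14] showed that completing a first-order proof skeleton is undecidable. Buss [3] proved $k$-provability undecidable for the first-order sequent calculus. These negative results rest on second-order unification [8], which enters through the quantifier rules. The calculi below have no quantifiers, and their variables stand for whole formulas. Modal calculi with substitution and finitely many axioms are studied by Jeřábek [12]. For them, $k$-provability is decidable by enumeration.

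Several other undecidability results are nearby. Those of Linial and Post [16] and Bokov [2] vary the propositional calculus, or use one whose theorems form an undecidable set. We keep classical logic fixed. Semi-unification [13] involves cyclic subsumption constraints, whereas our subsumption constraints alone are always solved by a variable. Unification in K, recently shown undecidable [20], asks for an instance that is a modal theorem, whereas the lemmas we construct are implicational tautologies.

We use three known ideas. The first is anti-unification, due to Plotkin [21] and Reynolds [23] and surveyed in [5]. The second is the comparison of a list with a shifted copy of itself, familiar from second-order unification [8, 15]. The third is to falsify a subformula on which no inference acts, as in lower bounds for Frege proofs [4].

## 3 Subgoals, Common Lemmas and a Formal Basis

### 3.1 Notation

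We assume a finite set of *connectives* that includes $\to$. *Formulas* are built from variables with connectives. *Terms* may also contain Skolem constants, which do not count as connectives. A term without variables is *ground*. A term $u$ *subsumes* its instances $u\sigma$. We keep the symbols $\mathsf a$ and $\iota$ from Sect. 2.1 and write nested implications as lists:
$$[u_1,\dots,u_n\mid u]\;=\;u_1\to(u_2\to\cdots(u_n\to u)\cdots).$$
For $n=0$ this is $u$.

A connective is either *Boolean*, with a fixed truth function, or *non-Boolean*, like $\Box$. A *tautology* is a formula in the Boolean connectives that is true under every assignment. A term is *tautological* if it is an instance of a tautology. $\mathrm{Int}$ denotes the set of implicational theorems of intuitionistic logic.

### 3.2 D-Terms and Subgoals

A D-term is a full binary tree, written with the binary symbol $\mathsf D$, whose leaves are labeled with axioms.

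**Definition 1.**

(i) A leaf *proves* the instances of its axiom. The D-term $\mathsf D(d_1,d_2)$ *proves* $v$ if, for some $u$, $d_1$ proves $u\to v$ and $d_2$ proves $u$.

(ii) A *subgoal* is a term. A D-term *solves* a subgoal if it proves an instance of it.

(iii) A formula *covers* the subgoals $s$ and $t$ if, for some substitution $\sigma$, it subsumes both $s\sigma$ and $t\sigma$.

If a D-term proves anything, then it proves exactly the instances of one formula, its *most general theorem* (MGT). The MGT is computed by unification [10, 26]. Every formula derivable by substitution and detachment is proven by some D-term.

### 3.3 Subgoals with Separate Proofs

For a complete axiomatization of classical logic, the following proposition decides whether a partial proof tree can be completed. We allow non-Boolean connectives for use in Sect. 6.

**Proposition 2.** *Given terms $s_1,\dots,s_n$, it is decidable whether some substitution makes all of them tautological.*

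*Proof.* We use recursion on the number of variables. An *atom* is a Skolem constant or a term that begins with a non-Boolean connective. Let $B$ consist of $\mathsf a$ and all atoms that occur in the $s_i$, at any depth. It suffices to consider ground solutions $\sigma$.

If $\sigma$ identifies two distinct members of $B$, it is an instance of their most general unifier. Applying that unifier reduces the number of variables. There are finitely many such cases, and they are decided recursively.

Suppose that $\sigma$ is injective on $B$. Introduce a propositional letter $\hat b$ for each $b\in B$. For a ground term $u$, obtain $u^*$ by replacing each outermost atom with $\hat b$ if that atom is $b\sigma$, and with $\hat{\mathsf a}$ otherwise. Each $(s_i\sigma)^*$ is a tautology.

For each variable $x$, choose a formula $\psi_x$ that is equivalent to $(x\sigma)^*$ and contains only letters of $(x\sigma)^*$. These formulas can be taken from a finite set computable from $B$, since each set of letters admits only finitely many truth functions.

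If $\hat b$ occurs in $\psi_x$ and the variable $y$ occurs in $b$, then $y\sigma$ is a strict subterm of $x\sigma$. Hence the equations $x=\psi_x\{\hat b\mapsto b\mid b\in B\}$ are acyclic and have a ground solution $\sigma'$.

Each $s_i$ is a Boolean combination of variables $x$ and atoms $b$. Replacing them with $\psi_x$ and $\hat b$ gives a formula equivalent to $(s_i\sigma)^*$, and thus a tautology. The term $s_i\sigma'$ is an instance of it. So it suffices to test the finitely many substitutions $\sigma'$ that arise from such acyclic systems. ∎

### 3.4 Evaluating Pairs of Terms

To treat all our calculi at once, we assume very little about a lemma.

**Definition 3.** A formula $F$ is *weakly valid* if every assignment of truth values to variables extends to a map $\beta$ from formulas to $\{0,1\}$ that respects the truth table of $\to$ and satisfies $\beta(F)=1$.

Tautologies are weakly valid. A variable is not.

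**Definition 4.** A pair $(u,v)$ of ground terms is *free* unless $u$ and $v$ begin with the same connective. For a set $X$ of free pairs, define $\mathrm{val}_X(u,v)\in\{0,1,?\}$ as follows.

(i) A free pair has value $1$ if it belongs to $X$, and $0$ otherwise.

(ii) The pair $(u_1\to u_2,\;v_1\to v_2)$ has value $1$ if $(u_1,v_1)$ has value $0$ or $(u_2,v_2)$ has value $1$. It has value $0$ if $(u_1,v_1)$ has value $1$ and $(u_2,v_2)$ has value $0$.

(iii) In all remaining cases the value is $?$.

Every pair with $\mathsf a$ as a component is free, including $(\mathsf a,\mathsf a)$.

**Proposition 5.** *If a weakly valid formula subsumes the ground terms $u$ and $v$, then $\mathrm{val}_X(u,v)\neq0$ for all $X$.*

*Proof.* Let $u=F\sigma_1$ and $v=F\sigma_2$, with $F$ weakly valid. Assign to each variable $x$ of $F$ the value $\mathrm{val}_X(x\sigma_1,x\sigma_2)$, or $0$ if that value is $?$. Extend this assignment to $\beta$ with $\beta(F)=1$.

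For every subformula $H$ of $F$, the value $\mathrm{val}_X(H\sigma_1,H\sigma_2)$ is either $?$ or $\beta(H)$. This holds for variables by construction and for implications by induction. If $H$ begins with another connective, the value is $?$. Taking $H=F$ gives the claim. ∎

To construct lemmas we use anti-unification. Take a variable $\xi_\pi$ for each free pair $\pi$. For ground terms built from $\to$ and $\mathsf a$, put
$$\mathrm{gen}(\pi)=\xi_\pi\ \text{ if $\pi$ is free},\qquad
\mathrm{gen}(u_1\to u_2,\,v_1\to v_2)=\mathrm{gen}(u_1,v_1)\to\mathrm{gen}(u_2,v_2).$$
The formula $\mathrm{gen}(u,v)$ subsumes both $u$ and $v$.

## 4 Expressing Computations by Common Lemmas

We first describe computations by constraints on words. We then express these by conditions on lists, and finally combine all conditions into two subgoals.

### 4.1 Word Constraints

Let $R$ be a binary relation on a finite alphabet. For words $x,y,y'$, we write $R(x,y,y')$ if $y=y_0y'$ for some word $y_0$ of the same length as $x$, and each letter of $x$ is related by $R$ to the letter of $y_0$ at the same position.

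Fix a deterministic Turing machine with a $\Sigma_1$-complete language. It has one tape, infinite to the right, which it never leaves at the left end. Let $\Gamma$ consist of the tape symbols, the pairs of a state and a tape symbol, and a separator $\#$. Let $b$ be the blank. We assume that the machine accepts exactly when a particular pair $f\in\Gamma$ appears.

An *initial word* is a nonempty word over $\Gamma$ that describes the initial configuration for some input. The set $\mathrm{Acc}$ of initial words from which the machine accepts is $\Sigma_1$-complete.

Let $\varphi:\Gamma^3\to\Gamma$ give the next content of the middle one of three adjacent cells. It leaves $\#$ unchanged, keeps a halted head in place, and lets a head vanish if it would move onto $\#$. Over the alphabet $\Gamma\cup\Gamma^3$, we use equality $\mathit{Eq}$, the relation $\mathit{Blank}=\{(b,b)\}$, the graphs $\mathit{Pr}_1,\mathit{Pr}_2,\mathit{Pr}_3$ of the three projections, and the graph $\mathit{Next}$ of $\varphi$.

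**Proposition 6.** *An initial word $w$ belongs to $\mathrm{Acc}$ if and only if there are words $x_1,x_2,x_3,y_1,\dots,y_7$ such that*
$$\begin{gathered}
\mathit{Eq}(w,y_1,y_2),\qquad \mathit{Blank}(x_1,y_2,y_3),\\
\mathit{Pr}_1(x_2,\#\#y_1,y_4),\qquad \mathit{Pr}_2(x_2,\#y_1,y_5),\qquad \mathit{Pr}_3(x_2,y_1,y_6),\\
\mathit{Next}(x_2,y_3,\varepsilon),\qquad \mathit{Eq}(x_3,y_3,fy_7).
\end{gathered}\tag{1}$$

*Proof.* The first two constraints say that $y_1=wb^jy_3$ for some $j$. Put $c=\#\#y_1$ and $m=|w|+j+2$. The next four are solvable exactly if
$$c_{m+i}=\varphi(c_i,c_{i+1},c_{i+2})\qquad(1\le i\le|y_3|).$$
Since $m\ge3$, this recurrence determines the letters of $y_3$. It says that $c$ is a prefix of $\#\,\#C_0\,\#C_1\,\#C_2\cdots$, where $C_0=wb^j$ and the $C_i$ are the successive configurations on $|w|+j$ cells. If the head leaves these cells, no later $C_i$ contains a head.

The last constraint says that $f$ occurs in $y_3$. So a solution implies acceptance. Conversely, an accepting computation gives a solution if $j$ and $|y_3|$ are chosen large enough. ∎

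### 4.2 List Conditions

Identify the alphabet with $\{1,\dots,N\}$. Let $\overline n=[\iota,\dots,\iota\mid\mathsf a]$, with $n$ copies of $\iota$. Each letter has a *left code* $\lambda_i$ and a *right code* $\rho_j$, and each pair of letters has a free pair $\tau_{ij}$:
$$\lambda_i=\overline{i},\qquad \rho_j=\overline{(j+1)N},\qquad \tau_{ij}=\bigl(\mathsf a,\ \overline{(j+1)N-i}\bigr).$$
The $\tau_{ij}$ are pairwise distinct. For a word $x=i_1\cdots i_n$, put $\lambda(x)=[\lambda_{i_1},\dots,\lambda_{i_n}\mid\mathsf a]$, and define $\rho(x)$ likewise.

A pair is *simple* if it is free or has the form $(\lambda_i,\rho_j)$. Its *key* is the pair itself in the first case and $\tau_{ij}$ in the second. The pair $(\lambda_i,\rho_j)$ decomposes into $i$ antecedents $(\iota,\iota)$ and the consequent $\tau_{ij}$, and $(\iota,\iota)$ always has value $1$. Hence every simple pair $(u,v)$ with key $\kappa$ satisfies
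$$\mathrm{val}_X(u,v)=\mathrm{val}_X(\kappa).\tag{2}$$
If $u$ and $v$ are built from $\to$ and $\mathsf a$, then also
$$\xi_\kappa\to\mathrm{gen}(u,v)\ \in\ \mathrm{Int}.\tag{3}$$

**Definition 7.** A *list condition* $\langle S;\,l,r;\,\pi\rangle$ consists of a finite set $S$ of free pairs, terms $l$ and $r$, and a pair of terms $\pi=(\pi',\pi'')$ with $\mathsf a$ as a component. Let $S'$ and $S''$ list the left and right components of the members of $S$, in the same order. The *test pairs* of the condition are
$$T_1=\bigl([S',l\mid\pi'],\ [S'',r\mid\pi'']\bigr),\qquad
T_2=\bigl([S',\pi'\mid l],\ [S'',\pi''\mid r]\bigr).$$
Let $\sigma$ be a ground substitution.

(i) $\sigma$ *passes* the condition if $\mathrm{val}_S(T_1\sigma)\neq0$ and $\mathrm{val}_{S\cup\{\pi\sigma\}}(T_2\sigma)\neq0$.

(ii) $\sigma$ *satisfies* the condition if $l\sigma=[u_1,\dots,u_n\mid\pi'\sigma]$ and $r\sigma=[v_1,\dots,v_n\mid\pi''\sigma]$, where each $(u_i,v_i)$ is simple with key in $S$.

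Satisfaction is the intended meaning of a condition, while passing is what a common lemma guarantees. The next lemma connects the two with the test pairs.

**Lemma 8 (List Lemma).** *Consider a list condition and a ground substitution $\sigma$ as in Definition 7.*

(i) *If $\sigma$ satisfies the condition and all terms involved are built from $\to$ and $\mathsf a$, then $\mathrm{gen}(T_1\sigma)$ and $\mathrm{gen}(T_2\sigma)$ belong to $\mathrm{Int}$.*

(ii) *Suppose that $\sigma$ passes the condition, $\pi\sigma\notin S$, $l\sigma=[u_1,\dots,u_n\mid u]$ and $r\sigma=[v_1,\dots,v_n\mid v]$. Then each $(u_i,v_i)$ that is simple has its key in $S$. If all of them are simple and $(u,v)$ is free, then $(u,v)=\pi\sigma$.*

*Proof.* (i) We have $\mathrm{gen}(l\sigma,r\sigma)=[\mathrm{gen}(u_1,v_1),\dots,\mathrm{gen}(u_n,v_n)\mid\xi_{\pi\sigma}]$. By (3), its antecedents follow from the hypotheses $\xi_\kappa$ with $\kappa\in S$. Under these hypotheses it is therefore intuitionistically equivalent to $\xi_{\pi\sigma}$. The two formulas state the two directions of this equivalence.

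(ii) Since $\pi\sigma\notin S$, passing means that
$$\mathrm{val}_S(l\sigma,r\sigma)\neq1\qquad\text{and}\qquad \mathrm{val}_{S\cup\{\pi\sigma\}}(l\sigma,r\sigma)\neq0.$$
The first inequality implies that $\mathrm{val}_S(u_i,v_i)\neq0$ for all $i$, and that $\mathrm{val}_S(u,v)\neq1$. By (2), the keys of the simple pairs lie in $S$.

Suppose that all $(u_i,v_i)$ are simple and that $(u,v)$ is free. Then $(u,v)\notin S$. All $(u_i,v_i)$ have value $1$ under $S\cup\{\pi\sigma\}$, so the second inequality gives $(u,v)\in S\cup\{\pi\sigma\}$. ∎

### 4.3 The Two Subgoals

Lemma 8(ii) says nothing about pairs that are not simple, and a substitution may put arbitrary terms into the lists. We therefore begin with lists that can contain only $\mathsf a$, and use these to check all other lists. A *ruler* is a term $[\mathsf a,\dots,\mathsf a\mid\mathsf a]$.

Regard the ten word variables of (1) as term variables. For each of them, take two new variables $P,Q$ and the *ruler conditions*
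$$\langle\{(\mathsf a,\mathsf a)\};\ P,\ \mathsf a\to Q;\ (\mathsf a,\iota)\rangle,\qquad
\langle\{(\mathsf a,\mathsf a)\};\ \mathsf a\to P,\ Q;\ (\iota,\mathsf a)\rangle.\tag{4}$$
For each $x_k$ and each $y_k$, with its own $P$ and $Q$, add the respective *alphabet condition*
$$\langle\{(\lambda_i,\mathsf a)\mid 1\le i\le N\};\ x_k,\ Q;\ (\mathsf a,\mathsf a)\rangle,\qquad
\langle\{(\mathsf a,\rho_j)\mid 1\le j\le N\};\ P,\ y_k;\ (\mathsf a,\mathsf a)\rangle.\tag{5}$$
For each constraint $R(e_1,e_2,e_3)$ of (1), add the *word condition*
$$\langle\{\tau_{ij}\mid(i,j)\in R\};\ \tilde e_1,\ \tilde e_2;\ (\mathsf a,\tilde e_3)\rangle.\tag{6}$$
Here the tilde leaves variables unchanged, turns $\varepsilon$ into $\mathsf a$, and turns an expression $j_1\cdots j_n\,y_k$ into $[\rho_{j_1},\dots,\rho_{j_n}\mid y_k]$. It turns the initial word $w$ into a new variable $z$.

**Definition 9.** Let $(l_1,r_1),\dots,(l_h,r_h)$ be all test pairs of the conditions (4)–(6), and let $o=[r_1,\dots,r_h\mid\mathsf a]$. Put
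$$s=[l_1,\dots,l_h\mid\mathsf a]\to\mathsf a,\qquad t=[r_1,\dots,r_h\mid o]\to o,\qquad s_w=s\{z\mapsto\lambda(w)\}.$$

The terms $s$ and $t$ do not depend on $w$. They have no common variable: $z$, the $x_k$ and the variables $P$ occur only in $s$, while the $y_k$ and the variables $Q$ occur only in $t$.

### 4.4 The Sharing Core Lemma

**Lemma 10 (Sharing Core Lemma).** *For every initial word $w$, and for any set of connectives that includes $\to$, the following are equivalent.*

(i) *$w\in\mathrm{Acc}$.*

(ii) *Some member of $\mathrm{Int}$ covers $s_w$ and $t$.*

(iii) *Some weakly valid formula covers $s_w$ and $t$.*

*Proof.* Clearly (ii) implies (iii). Part I derives (ii) from (i), and Parts II–IV derive (i) from (iii).

*Part I. Constructing the Lemma.* Take a solution of (1). Let $\sigma$ map $z$ to $\lambda(w)$, each $x_k$ to the left code of its value, and each $y_k$ to the right code of its value. Let it map the associated $P$ and $Q$ to the ruler with as many entries as that value has letters.

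Then $\sigma$ satisfies all conditions. By Lemma 8(i), each $g_i=\mathrm{gen}(l_i\sigma,r_i\sigma)$ belongs to $\mathrm{Int}$. With $\omega=(\mathsf a,o\sigma)$, so does
$$\mathrm{gen}(s\sigma,t\sigma)=[g_1,\dots,g_h\mid\xi_\omega]\to\xi_\omega .$$

*Part II. All Conditions Are Passed.* Suppose that a weakly valid formula subsumes $s\sigma$ and $t\sigma$, where $z\sigma=\lambda(w)$. By instantiating further, we may assume that $\sigma$ is ground. Put $\omega=(\mathsf a,o\sigma)$.

Let $X$ be one of the sets $S$ or $S\cup\{\pi\sigma\}$ for some condition. The right components of its members are subterms of the $r_i\sigma$, and thus strict subterms of $o\sigma$. Hence $\mathrm{val}_X(\omega)=0$. If some $(l_i\sigma,r_i\sigma)$ had value $0$ under $X$, then the pair of antecedents of $s\sigma$ and $t\sigma$ would have value $1$. This would give $\mathrm{val}_X(s\sigma,t\sigma)=0$, contrary to Proposition 5. So $\sigma$ passes every condition.

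*Part III. The Rulers.* Consider the two conditions (4). Write $P\sigma=[p_1,\dots,p_n\mid p]$ and $Q\sigma=[q_1,\dots,q_m\mid q]$, where $p$ and $q$ are not implications. Put $p_0=q_0=\mathsf a$. The conditions align the pairs
$$(p_i,q_{i-1})\ \text{ for }1\le i\le\min(n,m+1),\qquad (p_{i-1},q_i)\ \text{ for }1\le i\le\min(n+1,m).$$
All these pairs equal $(\mathsf a,\mathsf a)$, by induction on $i$. Indeed, the component with index $i-1$ is $\mathsf a$ by the induction hypothesis, so the pair is free and Lemma 8(ii) applies.

By symmetry, assume $n\ge m$. After its $m$ aligned pairs, the second condition leaves $([p_m,\dots,p_n\mid p],\,q)$. This pair is free, because only its left component is an implication. By Lemma 8(ii), it equals $(\iota,\mathsf a)$. Hence $n=m$ and $p=q=\mathsf a$. Both $P\sigma$ and $Q\sigma$ are rulers.

*Part IV. The Words.* In the alphabet condition for $x_k$, align $x_k\sigma$ with the ruler $Q\sigma$ as long as both are implications. Each aligned pair has $\mathsf a$ on the right and is thus free. The remaining pair is free as well: either its right component is $\mathsf a$, or only its right component is an implication.

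By Lemma 8(ii), the aligned entries of $x_k\sigma$ are left codes, and the remaining pair is $(\mathsf a,\mathsf a)$. So $x_k\sigma$ is the left code of a word. Symmetrically, each $y_k\sigma$ is the right code of a word.

In a word condition, the terms $\tilde e_1\sigma,\tilde e_2\sigma,\tilde e_3\sigma$ therefore have the forms $\lambda(x),\rho(y),\rho(y')$. The pair $(\mathsf a,\rho(y'))$ differs from every $\tau_{ij}$, since the right component of $\tau_{ij}$ has the first entry $\iota$, which is not a right code. Thus Lemma 8(ii) applies.

Align the first $\min(|x|,|y|)$ entries of $\lambda(x)$ and $\rho(y)$. These pairs are simple, so their letters are related by $R$. The remaining pair has $\mathsf a$ as a component, so it equals $(\mathsf a,\rho(y'))$. This means that $R(x,y,y')$ holds. We have obtained a solution of (1), and $w\in\mathrm{Acc}$ by Proposition 6. ∎

For use inside formulas, we replace the Skolem constant by a variable. Let $p$ be a new variable, and let $u^\circ$ be $u$ with $p$ in place of $\mathsf a$. A *$w$-substitution* is a substitution $\eta$ with $p\eta=p$ and $z\eta=\lambda(w)^\circ$.

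**Corollary 11.** *Let $w$ be an initial word.*

(i) *If $w\in\mathrm{Acc}$, some member of $\mathrm{Int}$ subsumes $s^\circ\eta$ and $t^\circ\eta$ for some $w$-substitution $\eta$.*

(ii) *If a weakly valid formula subsumes $s^\circ\eta$ and $t^\circ\eta$ for some $w$-substitution $\eta$, then $w\in\mathrm{Acc}$.*

(iii) *There is always a $w$-substitution $\eta$ with $s^\circ\eta\in\mathrm{Int}$ and $t^\circ\eta\in\mathrm{Int}$.*

(iv) *For every $w$-substitution $\eta$, the formulas $s^\circ\eta$ and $t^\circ\eta$ are distinct implications whose antecedents are implications.*

*Proof.* Statement (i) follows from Lemma 10 by replacing $\mathsf a$ with $p$. Statement (ii) follows by replacing all variables of $s^\circ\eta$ and $t^\circ\eta$ with $\mathsf a$.

For (iii), map all variables of $s$ and $t$ other than $z$ to $p$. Every set $S$ in (4)–(6) is nonempty, and the components of its members have the form $\overline n$, with $n\ge0$. So each $l_i^\circ\eta$ and each $r_i^\circ\eta$ has a first antecedent equivalent to $p$. Every implicational formula in the single variable $p$ follows from $p$. Hence all these formulas belong to $\mathrm{Int}$, and so do $s^\circ\eta$ and $t^\circ\eta$.

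For (iv), the shape is given by Definition 9. The consequent of $s^\circ\eta$ is $p$, while that of $t^\circ\eta$ is an implication. ∎

## 5 Sharing Subproofs in Łukasiewicz's Problem

Łukasiewicz [17] showed that all implicational tautologies follow by substitution and detachment from the axiom
$$((p\to q)\to r)\to((r\to p)\to(p'\to p)).$$
The first main theorem applies in particular to this axiom.

**Theorem 12 (Undecidability of Common Proofs).** *Fix a finite set of tautologies as axioms, from which every member of $\mathrm{Int}$ is derivable. The problem whether a single D-term solves two given subgoals is $\Sigma_1$-complete.*

*This remains so if one subgoal is fixed, both are built from $\to$, variables and one Skolem constant, they have no common variable, and each is solvable on its own.*

*Proof.* The problem is in $\Sigma_1$, because each D-term can be tested by unification.

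If a D-term solves $s_w$ and $t$, then its MGT is a tautology. It covers the two subgoals, since they have no common variable. Lemma 10 gives $w\in\mathrm{Acc}$. Conversely, if $w\in\mathrm{Acc}$, some $F\in\mathrm{Int}$ covers $s_w$ and $t$, and any D-term that proves $F$ solves both. Each subgoal is solvable on its own by Corollary 11(iii). ∎

It follows that no computable function of the two subgoals bounds the size of the smallest common lemma for Łukasiewicz's axiom, in those cases where one exists.

The same difficulty arises inside complete proofs of the goal studied in [26], the syllogism law
$$\mathit{Syll}=(p\to q)\to((q\to r)\to(p\to r)).$$
We use Hindley's converse principal type theorem [9]; see also [10]. It states that every member of $\mathrm{Int}$ is, up to renaming, the MGT of a D-term over the two axioms
$$p\to(q\to p),\qquad (p\to(q\to r))\to((p\to q)\to(p\to r)).\tag{7}$$

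**Theorem 13 (Undecidability of Simultaneous Subproof Replacement).** *The following problem is $\Sigma_1$-complete. Given a D-term $\mathsf D(\mathsf D(c,e_1),e_2)$ that proves $\mathit{Syll}$ from Łukasiewicz's axiom, is there a D-term $e$ such that $\mathsf D(\mathsf D(c,e),e)$ also proves $\mathit{Syll}$?*

*Proof.* Membership in $\Sigma_1$ is clear. We first transfer Hindley's theorem to Łukasiewicz's axiom.

Neither formula in (7) contains a compound subformula twice. A strictly more general formula therefore subsumes one that is obtained by replacing a compound subformula with a new variable, or by splitting the occurrences of a variable into two classes with different variables. Truth tables show that each such change destroys validity. So any D-terms that prove the formulas (7) from Łukasiewicz's axiom have exactly these formulas as MGTs. Consequently every member of $\mathrm{Int}$ is an MGT for that axiom.

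Given $w$, take $q$ and $r$ new. The formula $s_w^\circ\to(t^\circ\to\mathit{Syll})$ belongs to $\mathrm{Int}$, so enumeration finds a D-term $c$ with this MGT. By Definition 1, $\mathsf D(\mathsf D(c,e_1),e_2)$ proves $\mathit{Syll}$ exactly if, for some $w$-substitution $\eta$, $e_1$ proves $s^\circ\eta$ and $e_2$ proves $t^\circ\eta$.

Such $e_1$ and $e_2$ exist by Corollary 11(iii), and can be found by enumeration. By Corollary 11(i) and (ii), they can be chosen equal if and only if $w\in\mathrm{Acc}$. ∎

Wernhard and Bibel give a sufficient condition for simultaneous replacement: the MGT of $e$ subsumes the formula instances used at the replaced positions of the given proof [26, Sect. 4.2]. For Łukasiewicz's axiom, the existence of such an $e$ is decidable, since a formula has only finitely many generalizations up to renaming. By Theorem 13, no decidable condition on the given proof is both necessary and sufficient.

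## 6 Minimal Tree Size and Minimal Compacted Size

So far the common lemma may have a very long proof. We now turn to calculi in which sharing it actually saves steps.

### 6.1 Calculi with All Tautologies as Axioms

In this section the connectives include $\to$, $\bot$ and the non-Boolean $\Box$. We write $\top$ for $\bot\to\bot$.

**Definition 14.** Let $\mathcal A$ be a finite set of formulas.

(i) The axioms of the calculus $\mathcal H(\mathcal A)$ are the tautological formulas and the members of $\mathcal A$. Its rules are substitution, detachment, and necessitation, which infers $\Box B$ from $B$.

(ii) A *derivation* is a sequence of *lines*, each an axiom or inferred from earlier lines. Its *steps* are the lines inferred by detachment or necessitation. The least number of steps in a derivation of $G$ is denoted by $\mathrm{csize}(G)$.

(iii) A *proof tree* has instances of axioms at its leaves, and detachment or necessitation at its inner nodes. The least number of inner nodes in a proof tree for $G$ is denoted by $\mathrm{tsize}(G)$.

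These are the minimal compacted size and the minimal tree size of [26], for D-terms extended by a unary symbol for necessitation. Metamath proof terms have an analogous symbol for generalization [27].

A derivation with $\mu$ detachment steps *unfolds* into a proof tree, by copying reused lines and moving substitutions to the leaves. This tree has at most $2^\mu$ leaves. Each of its necessitation nodes carries an instance of a necessitation line. Unfolding also gives
$$\mathrm{csize}(G)\le\mathrm{tsize}(G)<2^{\mathrm{csize}(G)}.\tag{8}$$

**Theorem 15 (Computability of the Minimal Tree Size).** *Given $\mathcal A$, $G$ and $k$, it is decidable whether $G$ has a proof tree in $\mathcal H(\mathcal A)$ with at most $k$ inner nodes.*

*Proof.* Replace the variables of $G$ with Skolem constants. There are finitely many tree shapes with at most $k$ inner nodes in which each leaf is marked either with a member of $\mathcal A$ or as tautological.

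For each of them, attach a variable to every node. The root, the inferences and the leaves marked with members of $\mathcal A$ impose equations, where each such leaf receives a fresh copy of its axiom. If the equations are unifiable, apply their most general unifier to the variables of the tautological leaves. Proposition 2 decides whether the resulting terms can all be made tautological. ∎

### 6.2 Derivability in 100 Lines in Normal Modal Logics

Let $\Box$ be the only non-Boolean connective, and let
$$\mathit{Dist}=\Box(p\to q)\to(\Box p\to\Box q).$$
Then $\mathcal H(\{\mathit{Dist}\})$ is the usual calculus for K, in the format of [11]. A finitely axiomatizable normal modal logic is obtained by adding one axiom $A$. Put
$$\begin{aligned}
Z&=\bot\to(z\to p), & E&=\Box^{93}s^\circ\to(\Box^{93}t^\circ\to\Box^{186}Z),\\
Z_w&=Z\{z\mapsto\lambda(w)^\circ\},\qquad & G_w&=\Box^{186}Z_w,
\end{aligned}$$
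and let $A'=\Box^{300}\top\to A$.

Since $Z$ is a tautology, $E$ and all $G_w$ are theorems of K. So is $\Box^{300}\top$. Hence $\mathcal H(\{\mathit{Dist},E\})$ is a calculus for K, and $\mathcal H(\{\mathit{Dist},E,A'\})$ is a calculus for the logic axiomatized by $A$.

**Theorem 16 (Undecidability of 100-Provability).** *In $\mathcal H(\{\mathit{Dist},E\})$, and in $\mathcal H(\{\mathit{Dist},E,A'\})$ for every formula $A$, the following holds for all initial words $w$.*

(i) *If $w\in\mathrm{Acc}$, then $G_w$ has a derivation with 100 lines, of which 95 are steps.*

(ii) *If $w\notin\mathrm{Acc}$, then every derivation of $G_w$ has at least 100 steps, and thus more than 100 lines.*

*Hence derivability in at most 100 lines is $\Sigma_1$-complete, and $\mathrm{csize}$ is not computable.*

*Proof.* For (i), take $F\in\mathrm{Int}$ and $\eta$ from Corollary 11(i). The axiom $F$ and 93 necessitations give $\Box^{93}F$. Two substitutions give $\Box^{93}s^\circ\eta$ and $\Box^{93}t^\circ\eta$. The lines $E$ and $E\eta$ and two detachments complete the derivation.

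For (ii), it suffices to treat the calculus with $A'$. Suppose that $w\notin\mathrm{Acc}$ and that $G_w$ has a derivation with at most 99 steps.

*Part I. The Form of the Derivation.* Interpret formulas at worlds $0,1,2,\dots$. Variables receive arbitrary truth values at each world, and Boolean connectives are evaluated classically. A formula $\Box B$ is true at $j$ if and only if $j>0$ and $B$ is true at $j-1$. A formula is *valid at $j$* if it is true there under all assignments. Substitution and detachment preserve validity at $j$. Necessitation turns validity at $j$ into validity at $j+1$.

Tautological formulas and $\mathit{Dist}$ are valid everywhere. A formula $\Box^nB$ is false at all $j<n$. Thus $A'$ is valid at $j<300$, and $E$ is valid at $j<93$. Moreover $E$ is valid at $j\ge186$, where its consequent is true. By induction, if at most $n$ necessitations occur up to a given line, that line is valid at all $j$ with
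$$n\le j\le92\qquad\text{or}\qquad186+n\le j\le299.$$

Since $G_w$ is false at world 92, the derivation has at least 93 necessitations, and so at most 6 detachments. Its unfolding has at most 64 leaves.

Furthermore, every line is valid at world 299. Write a line as $\Box^iF$, where $F$ does not begin with $\Box$. Then $i\le299$, and $F$ is valid at $299-i$. So $F$ is weakly valid, and in particular is not a variable. All instances of the line therefore begin with exactly $i$ boxes.

*Part II. Unsupported Formulas.* Call $\Box C$ *supported* if it labels a necessitation node of the unfolding, or if some leaf is $\Box(B\to C)\to(\Box B\to\Box C)$. At most 64 formulas are supported in the second way, and there are at most 99 necessitation lines. So among any 186 distinct supported formulas, two are instances of the same line. By Part I, these two begin with equally many boxes.

Consequently, some $\Box^iZ_w$ with $1\le i\le186$ is unsupported. The same holds for some $\Box^i\top$ with $1\le i\le186$.

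Call a leaf $E\eta$ *critical* if $Z\eta=Z_w$, that is, if $\eta$ is a $w$-substitution. For a critical leaf, consider
$$\Box^is^\circ\eta,\qquad\Box^it^\circ\eta\qquad(1\le i\le93).\tag{9}$$
These are 186 distinct formulas, by Corollary 11(iv). If all were supported, then for some $i$ both $\Box^is^\circ\eta$ and $\Box^it^\circ\eta$ would be instances of one line $\Box^iF$, with $F$ weakly valid. Corollary 11(ii) would give $w\in\mathrm{Acc}$. Hence one of the formulas (9) is unsupported.

*Part III. Falsifying the Goal.* Let $\Phi$ consist of the unsupported formulas chosen in Part II: one for $Z_w$, one for $\top$, and one for each critical leaf. Define $\beta$ arbitrarily on variables, classically on Boolean connectives, and by
$$\beta(\Box B)=\begin{cases}0&\text{if }\Box B\in\Phi,\\ \beta(B)&\text{otherwise.}\end{cases}$$
If $\Box^iB\in\Phi$, then $\beta(\Box^jB)=0$ for all $j\ge i$. In particular, $\beta(G_w)=0$. We check that $\beta$ makes all leaves true.

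1. Tautological leaves are true.
2. An instance of $A'$ has a false antecedent.
3. In a critical leaf $E\eta$, one of the two antecedents is false.
4. In any other leaf $E\eta$, the formula $Z\eta$ is true. It differs from $Z_w$ and from $\top$. It also differs from every instance of $s^\circ$ and $t^\circ$, since its antecedent is $\bot$. So no $\Box^iZ\eta$ lies in $\Phi$, and the consequent $\Box^{186}Z\eta$ is true.
5. If both antecedents of a leaf $\Box(B\to C)\to(\Box B\to\Box C)$ are true, then $\beta(C)=1$. Since $\Box C$ is supported, $\beta(\Box C)=1$.

Detachment preserves truth under $\beta$. So does each necessitation in the tree, since its conclusion is supported. Hence $\beta(G_w)=1$, a contradiction. ∎

The derivation in (i) uses just one tautological axiom, and it is purely implicational. The theorem therefore also holds if only tautologies without $\Box$ are admitted as axioms.

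### 6.3 An Exponential Gap

Theorem 16 concerns a difference of a few steps. Without the distribution axiom, we can make the difference exponential. Take the Boolean connectives $\to,\wedge,\bot$ and the non-Boolean connectives $\Box$ and $\mathsf g$, where $\mathsf g$ has four arguments. With new variables $q$ and $r$, put
$$\begin{aligned}
E_0&=\Box r\to\mathsf g(\bot,r,p,z),\\
E_1&=\mathsf g(q,s^\circ\wedge r,p,z)\to\bigl(\mathsf g(q,t^\circ\wedge r,p,z)\to\mathsf g(\Box q,r,p,z)\bigr),\\
G_{w,n}&=\mathsf g(\Box^n\bot,\top,p,\lambda(w)^\circ).
\end{aligned}$$

**Theorem 17 (Undecidability of Exponential Savings).** *In $\mathcal H(\{E_0,E_1\})$, the following holds for all initial words $w$ and all $n\ge1$.*

(i) $2^n\le\mathrm{tsize}(G_{w,n})<4\cdot2^n$.

(ii) *If $w\in\mathrm{Acc}$, then $\mathrm{csize}(G_{w,n})\le2n+2$.*

(iii) *If $w\notin\mathrm{Acc}$, then $\mathrm{csize}(G_{w,n})\ge2^n$.*

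*Proof.* *Part I. Upper Bounds.* Take $\eta$ from Corollary 11(iii). Starting from the goal, apply instances of $E_1$ backward through $n$ levels, always with the conjuncts $s^\circ\eta$ and $t^\circ\eta$. This takes $2(2^n-1)$ detachments. It leaves $2^n$ formulas $\mathsf g(\bot,Y,p,\lambda(w)^\circ)$ in which $Y$ is a tautology. Each is obtained with one necessitation and one detachment from an instance of $E_0$. This proves the upper bound in (i).

Now let $w\in\mathrm{Acc}$, and take $F$ and $\eta$ from Corollary 11(i). Let $F_1,\dots,F_n$ be copies of $F$ with pairwise disjoint variables, none of them $p$. Put $Y_n=\top$ and $Y_j=F_{j+1}\wedge Y_{j+1}$ for $0\le j<n$, and let
$$H_j=\mathsf g(\Box^j\bot,Y_j,p,\lambda(w)^\circ).$$
Since $Y_0$ is a tautology, $H_0$ is derived in two steps. Substituting for the variables of $F_{j+1}$ in $H_j$ can turn this conjunct into $s^\circ\eta$ or into $t^\circ\eta$, and changes nothing else. Two detachments with an instance of $E_1$ then give $H_{j+1}$. As $H_n=G_{w,n}$, this proves (ii).

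*Part II. Lower Bounds.* Consider any proof tree for $G_{w,n}$. Define $\beta$ arbitrarily on variables and classically on Boolean connectives. Let $\beta(\Box B)=1$ if and only if $\Box B$ labels a necessitation node. Define $\beta(\mathsf g(C,Y,U,V))$ by recursion on $C$.

1. If $C=\bot$, the value is $\beta(\Box Y)$.
2. If $C=\Box C'$, the value is $1$ exactly if there is a substitution $\eta$ with $p\eta=U$ and $z\eta=V$ such that both $\mathsf g(C',s^\circ\eta\wedge Y,U,V)$ and $\mathsf g(C',t^\circ\eta\wedge Y,U,V)$ have value $1$.
3. Otherwise the value is $0$.

All leaves and all necessitation nodes are true under $\beta$, and detachment preserves truth. So $\beta(G_{w,n})=1$. Unwinding the recursion gives a complete binary tree of depth $n$. Each of its $2^n$ branches yields a formula
$$Y=B_n\wedge(\cdots\wedge(B_1\wedge\top)\cdots)$$
such that $\Box Y$ labels a necessitation node. If two branches part at level $i$, their conjuncts $B_i$ are $s^\circ\eta$ and $t^\circ\eta$ for one $w$-substitution $\eta$. By Corollary 11(iv), the $2^n$ formulas $Y$ are distinct. This proves the lower bound in (i).

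For (iii), let the proof tree be the unfolding of a derivation with fewer than $2^n$ steps. Then two of the formulas $\Box Y$ are instances of one necessitation line $\Box F$, where $F$ is an earlier line.

Read $\Box$ and $\mathsf g$ as constantly true. Under this reading every derivable formula is valid. A valid formula that subsumes a conjunction is not a variable, so it is a conjunction of two valid formulas. Descend in this way through $F$ to the level at which the two branches part. We find a valid, and hence weakly valid, formula that subsumes $s^\circ\eta$ and $t^\circ\eta$. Corollary 11(ii) gives $w\in\mathrm{Acc}$. ∎

**Corollary 18.** *The following holds in $\mathcal H(\{E_0,E_1\})$.*

(i) *Some algorithm computes, for each derivable $G$, a number between $\mathrm{csize}(G)$ and $2^{\mathrm{csize}(G)}$. No algorithm does so with the upper bound $\gamma(\mathrm{csize}(G))$, for any nondecreasing $\gamma$ with $\gamma(k)=2^{o(k)}$.*

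(ii) *Let $n\ge4$ and let $\delta$ be a computable function. There is a formula $G$ with $\mathrm{csize}(G)\le2n+2$ such that every derivation of $G$ with fewer than $2^n$ steps contains a line with more than $\delta(|G|)$ symbols.*

*Proof.* (i) By Theorem 15 and (8), $\mathrm{tsize}(G)$ is such a number. Given $\gamma$, fix $n$ with $\gamma(2n+2)<2^n$. An algorithm with the stronger bound would return less than $2^n$ on $G_{w,n}$ exactly if $w\in\mathrm{Acc}$.

(ii) Otherwise, $w\in\mathrm{Acc}$ would hold exactly if $G_{w,n}$ has a derivation with fewer than $2^n$ steps that respects the size limit. After unused lines are deleted and successive substitutions are merged, the number of lines is bounded in terms of $n$. Up to renaming, only finitely many candidates remain. So $\mathrm{Acc}$ would be decidable. ∎

Part (ii) concerns limits on formula size of the kind used by saturating provers. In this calculus, every computable limit loses an exponential saving on some goals.

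## 7 Conclusion

In classical propositional logic, the completion of a partial proof is decidable when each open subgoal may receive its own proof. It becomes undecidable as soon as two subgoals must receive the same proof. This already happens for Łukasiewicz's axiom and the goal $\mathit{Syll}$. A goal-driven search over DAGs therefore has no exact test for whether a decision to share a subproof can succeed, unless it bounds or otherwise restricts the lemma.

When all tautologies are axioms and necessitation is available, the distinction carries over to shortest proofs. Minimal tree size is always computable. In a suitable calculus, its exponential estimate of the minimal compacted size cannot be improved to a subexponential one by any algorithm.

Theorem 16 needs the redundant axiom $E$, which introduces the unknowns of the two subgoals. We have not settled whether $k$-provability is decidable for the usual calculus of K without an added axiom.
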